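# The Sharpness of Berk–Nash Rationalizability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Esponda and Pouzo (2025) prove that the limit actions of myopic Bayesian players lie in the Berk–Nash rationalizable set, the largest fixed point of a best-response operator. We prove a converse. Unless this set has exactly three elements, some misspecified game with the same true payoffs and the same operator has the entire set as its set of limit actions, for suitable priors and with probability arbitrarily close to one. In finite games with at least four rationalizable profiles, this can be made to happen with positive probability from every full-support prior. The equilibria can then be held fixed too, provided some distribution over those profiles is not an equilibrium. With three profiles the converse can fail. Finally, the sharpening proposed for independent payoff perturbations is false: in finite games with logit shocks and at least two players who have a choice, its operator is compatible with long-run play in any open set. Convexifying the operator restores a valid bound.

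**Contents.** 1 Introduction; 2 Single-agent problem; 3 Games; 4 Rationalizable profiles are limit points; 5 Relationship to refinements; 6 Extensions; 7 Appendix.

## 1 Introduction

A solution concept based on learning should contain every long-run outcome, and it should contain little else. Esponda and Pouzo (2025, henceforth EP) establish the first property for Berk–Nash rationalizability. Their operator $\Gamma$ sends a set $A$ of action profiles to the profiles that are optimal when all players fit their models to one distribution on $A$. Almost surely, every limit point of play belongs to its largest fixed point $\mathcal B$.

There are reasons to doubt the second property. The operator lets the justifying distribution jump around the simplex, whereas empirical frequencies move slowly, and only toward the profile being played. Every action can be rationalizable in a problem where learning always converges to a unique equilibrium. EP close by asking when their bound can be tightened, to minimal curb sets or otherwise.

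We study how much tightening is possible with the information that the concept uses. Call two games *twins* if they have the same actions, true expected payoffs, and operator $\Gamma$. We show that every game in EP's framework with $|\mathcal B|\ne3$ has a twin in which, for suitable priors and with high probability, the set of limit profiles is exactly $\mathcal B$. Action sets may be continua.

Knowing the equilibria does not help in finite games with at least four rationalizable profiles. There we insert a stable cycle through all of $\mathcal B$ while changing best responses only on an arbitrarily small set of action distributions. If that set contains no equilibrium, none is created or destroyed. The cycle is reached with positive probability from every full-support prior.

The exception at three is real. We exhibit an operator with three rationalizable profiles such that learning converges to one particular profile in every game with that operator. The reason is topological: in the plane, a simple closed path must turn through a full circle, while in three dimensions it need not.

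The construction also settles a tightening that EP propose. Their Theorem 5 states that, under independent payoff perturbations, it suffices to fit beliefs to product distributions. We show that this is false, and that with logit shocks the resulting operator excludes no open set of mixed profiles. We then give a corrected statement.

The closest earlier work is Esponda, Pouzo and Yamamoto (2021). They describe action frequencies by a differential inclusion and give a three-action example with cycles. Nyarko (1991) and Fudenberg, Romanyuk and Strack (2017) give other nonconvergent examples. These are particular environments, whereas we start from an arbitrary game and preserve its operator. Earlier converses concern convergence to equilibrium, either with vanishing optimization errors (Fudenberg and Kreps 1993; Esponda and Pouzo 2016) or under strictness (Fudenberg, Lanzani and Strack 2021). Our players optimize exactly, and the profiles they revisit need not be used in any equilibrium. Milgrom and Roberts (1991) and Frick, Iijima and Ishii (2023) prove upper bounds by iterated elimination. Our message resembles that of Weinstein and Yildiz (2007), who rule out robust refinements of rationalizability by perturbing belief hierarchies.

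Three ideas are borrowed. Polygonal learning cycles go back to Shapley (1964), and Benaïm and Hirsch (1999) show that nonconvergence can survive payoff perturbations. Inserting a periodic orbit into a flow without creating a rest point is the idea of Wilson's (1966) plug. Steering a posterior with rapidly decreasing prior weights is in the tradition of Freedman (1963).

Section 2 explains the construction with one agent, and Section 3 sets up games. Section 4 proves the converse. Section 5 draws the consequences for refinements and treats the exception. Section 6 covers payoff perturbations.

## 2 Single-agent problem

**Example.** An agent chooses $a\in\{0,1,2,3\}$, observes $y\sim\mathcal N(f(a),1)$, and earns $ay-a^2/2$, where
$$f(0)=3,\qquad f(1)=1,\qquad f(2)=f(3)=0.$$
She believes that $y\sim\mathcal N(\theta,1)$ whatever she does, with $\theta\in[0,3]$. The best fit to an action distribution $\sigma$ is $\theta(\sigma)=\sum_a\sigma(a)f(a)$, and the optimal actions are the integers nearest to it.

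Distributions on $\{0,3\}$ justify all four actions, so all are rationalizable. Yet action 1 is the only equilibrium, pure or mixed, and learning converges to it almost surely. Indeed, by (1) below, late actions are within $1/2+o(1)$ of $\theta(\sigma_t)$, where $\sigma_t$ is the empirical distribution. Hence $t|\theta(\sigma_t)-1|$ is eventually nonincreasing. ♦

**Cycles without equilibria.** Record the logarithms of the action counts, modulo a common additive constant. Playing $a$ moves this point in the coordinate direction $\mathbf e_a$. A path closes when it has moved equally far in every coordinate direction.

**Example (continued).** Play $0,1,2,3,2,1$ in turn, over distances proportional to
$$1,\quad \tfrac13,\quad \tfrac23,\quad 1,\quad \tfrac13,\quad \tfrac23 .$$
This traces a closed hexagon, which can be made as small as we like. It does not cross itself. A proper closed subarc would have its endpoints on the sides for actions 0 and 3, so it would cover unequal distances for actions 1 and 2.

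Along the hexagon, the action is a step function of a continuous index that rises from 0 to 3 and falls back. The index extends continuously to the surrounding space. If behavior follows it, at most two actions are optimal at any point. An equilibrium in the interior of the simplex needs all four, so the cycle creates none. ♦

It remains to make such a cycle stable, to generate it by Bayesian learning, and to join it to the original problem without changing $\Gamma$.

## 3 Games

### 3.1 Setup

We use EP's framework. There are finitely many players. Player $i$ has a compact Euclidean action set $\mathbb A^i$, and $\mathbb A=\times_i\mathbb A^i$. Given a profile $a$, her consequence $y$ lies in a Borel subset of a Euclidean space and has density $q^i(y\mid a)$. Her model is a family of densities $q^i_\theta(y\mid a)$, with $\theta$ in a compact Euclidean set $\Theta^i$. Her payoff $\pi^i(a^i,y)$ is continuous. A game is *finite* if $\mathbb A$ is finite.

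**Assumption.** For almost every $y$, the densities are continuous in $(\theta,a)$. There are functions $M\ge1$, $\bar q$, $\bar\pi$ of $y$ such that
$$q^i_\theta/M\le q^i\le Mq^i_\theta,\qquad q^i\le\bar q,\qquad |\pi^i|\le\bar\pi,$$
and $(1+\bar\pi)M\bar q$ is integrable.

**Solution concept.** Let $u^i(a,\theta)$ be the expected payoff under $\theta$, and let $K^i(\theta,a)$ be the Kullback–Leibler divergence of the model from the truth. Write $\Delta A$ for the distributions with support in $A$, and $\Theta^i(\sigma)$ for the minimizers of $\int K^i(\theta,a)\,\sigma(da)$. The *perceived payoffs* at $\sigma$ are
$$\mathcal U^i(\sigma)=\Big\{\iint u^i(\cdot,a^{-i},\theta)\,\sigma^{-i}(da^{-i})\,\mu(d\theta):\ \mu\in\Delta\Theta^i(\sigma)\Big\}\subseteq C(\mathbb A^i).$$
Let $G^i(\sigma)$ consist of the actions that maximize some member of $\mathcal U^i(\sigma)$, and set
$$G(\sigma)=\times_iG^i(\sigma),\qquad \Gamma(A)=\bigcup_{\sigma\in\Delta A}G(\sigma).$$
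By EP's Lemma 2 and its proof, $u^i$ and $K^i$ are continuous, and $\mathcal U^i$ and $G$ have nonempty values and compact graphs. The values of $\mathcal U^i$ are convex.

A set $S$ is *self-justified* if $S\subseteq\Gamma(S)$. The *rationalizable set* $\mathcal B$ is the largest such set. It is nonempty and compact, and $\Gamma(\mathcal B)=\mathcal B$ (EP, Theorem 2).

An *equilibrium* is a distribution $\sigma$ with $\operatorname{supp}\sigma\subseteq G(\sigma)$. These are EP's generalized Berk–Nash equilibria, which include the pure and mixed ones. They form a closed set, because when $\sigma_n\to\sigma$ every point of $\operatorname{supp}\sigma$ is a limit of points of $\operatorname{supp}\sigma_n$.

**Learning.** Players have full-support priors, observe past profiles and their own consequences, and update by Bayes' rule. They best respond myopically to *consistent* forecasts: along any subsequence on which the empirical distribution $\sigma_t$ of $a_1,\dots,a_t$ converges, forecasts converge to the corresponding marginals. Our results hold for all consistent forecasts and all tie-breaking rules.

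EP's Lemma 1 and Theorem 3, which build on Berk (1966), show the following. Almost surely, along any subsequence with $\sigma_t\to\sigma$, every limit of player $i$'s subjective expected payoff function lies in $\mathcal U^i(\sigma)$. Consequently, writing $\mathcal L$ for the set of limit points of $(a_t)$, almost surely
$$\text{every limit point of }(\sigma_t,a_{t+1})\text{ lies in the graph of }G,\quad\text{and}\quad\mathcal L\subseteq\mathcal B.\tag{1}$$

**Definition 1.** Two games are *twins* if they have the same players, action sets, true expected payoffs, and operator $\Gamma$.

### 3.2 Side bets

For finite games we build twins by adding to the original game. Fix a finite set of consecutive integers, called *labels*, and a continuous *index* $\psi$ from $\Delta\mathbb A$ to their convex hull. For each label $j$ fix continuous *bonuses* $\beta^i_j(a,\theta)$. Let
$$J(\sigma)=\{j:|j-\psi(\sigma)|\le1/2\},\qquad R>\max|\beta^i_j|.$$

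**Definition 2.** In the *side-bet extension*, player $i$ also observes
$$z^i\sim\mathcal N(\mathbf e_a,\mathrm{Id})\ \text{ in }\mathbb R^{\mathbb A},\qquad \omega^i\sim\mathcal N(0,\mathrm{Id})\ \text{ in }\mathbb R^2,$$
where all the added noises are independent. Her payoff is $\pi^i+\omega^i_1$. Her parameters are the triples $(\theta,v,j)$ with $\theta\in\Theta^i$, $v\in\Delta\mathbb A$, and $j\in J(v)$. Under $(\theta,v,j)$, the original consequence has density $q^i_\theta$ and, independently,
$$z^i\sim\mathcal N(v,\mathrm{Id}),\qquad \omega^i\sim\mathcal N\Big(\big(\beta,\sqrt{R^2-\beta^2}\big),\mathrm{Id}\Big),\quad \beta=\beta^i_j(a,\theta).$$

Thus the player sees a noisy record of play and treats it as exogenous. She also believes that its mean $v$ is related to the return on a bet that is in fact fair.

The Assumption holds because the Gaussian means are bounded and continuous. True expected payoffs are unchanged. The subjective expected payoff is $u^i+\beta^i_j$, and the divergence is $K^i(\theta,a)+\frac12|v-\mathbf e_a|^2+\frac12R^2$. The best fits to $\sigma$ are therefore
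$$\Theta^i(\sigma)\times\{\sigma\}\times J(\sigma).\tag{2}$$

In a finite game, call two profiles *adjacent* if they differ in exactly one player's action. Connectedness of sets of profiles refers to this graph.

**Lemma 1.** *In a finite game, $\Gamma(S)$ is connected for every nonempty $S$. In particular, $\mathcal B$ is connected.*

*Proof.* For $\sigma\in\Delta S$, the product set $G(\sigma)$ lies in one component of $\Gamma(S)$. For each component, the set of $\sigma\in\Delta S$ at which $G(\sigma)$ meets it is nonempty and closed. These sets partition the simplex $\Delta S$, so there is only one. □

## 4 Rationalizable profiles are limit points

### 4.1 Finite games

The first lemma explains the number four. It will keep our cycles from crossing themselves.

**Lemma 2 (Lengths).** *Let a finite or countable set be partitioned into at least four classes. There are lengths $\ell_k>0$, summing to one in each class, with the following property. Suppose that $f_k\in[0,1]$, that at most two of the $f_k$ lie in $(0,1)$, and that $\sum_kf_k\ell_k$ is the same over every class. Then $f\equiv0$ or $f\equiv1$.*

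*Proof.* Index the elements by distinct integers $k\ge2$, and choose a leader in each class. Give every other element length $3^{-k}$. The leader receives the remainder, which is at least $5/6$.

Let $\lambda$ be the common sum. Replacing $f$ by $1-f$ if necessary, assume $\lambda\le1/2$. Two classes contain no fractional $f_k$, and their leaders must have $f_k=0$. So $\lambda$ is a sum of distinct powers of $1/3$ in two ways, with disjoint sets of exponents. Ternary expansions with digits 0 and 1 are unique, so $\lambda=0$. □

A *route* in a finite set $S$ is a sequence $w_0,\dots,w_m$ in $S$ that visits every element, has distinct consecutive terms, and visits each of $w_0$ and $w_m$ only once. For $x\in[0,m]$, write
$$W(x)=\{w_j:|j-x|<1\}.$$

**Lemma 3 (A stable cycle).** *Fix a route in a set $S$ with $|S|\ge4$, and a nonempty relatively open $V\subseteq\Delta S$. There are a compact set $D\subseteq V$ of strictly positive distributions, a continuous $\psi_0:D\to[0,m]$, and $p^\circ\in D$ such that the following holds for all large $t_0$.*

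*Let $(n_t)_{t\ge t_0}$ be a finite or infinite sequence with $n_{t_0}=t_0p^\circ$, and put $p_t=n_t/t$. If $n_{t+1}-n_t\in\Delta W(\psi_0(p_t))$ whenever $p_t\in D$, then $p_t\in D$ for all $t$.*

*Proof.* See the Appendix. □

The next lemma transfers the cycle to Bayesian players. Its statement also covers the payoff perturbations of Section 6.

**Lemma 4 (Learning follows the cycle).** *In the setting of Lemma 3, let $\iota:\mathbb R^S\to\mathbb R^{\mathbb A}$ be linear with $\iota(\Delta S)\subseteq\Delta\mathbb A$. Consider a side-bet extension with $\psi(\iota p)=\psi_0(p)$ on $D$. Suppose that there is $C$ such that, for all small $\gamma$ and all $x\in[0,m]$:*

(∗) *if every player's posterior puts mass at most $\gamma$ on $\{j:|j-x|\ge1\}$, then the conditional distribution of the next profile is within $C\gamma$ of $\iota(\Delta W(x))$.*

*Then, for all full-support priors, with positive probability there are $p_t\in D$ such that $\sigma_t-\iota p_t\to0$ and every player's posterior mass on $\{j:|j-\psi_0(p_t)|\ge1\}$ tends to zero.*

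*Proof.* See the Appendix. □

**Theorem 1.** *In a finite game, let $S$ be a connected self-justified set with $|S|\ge4$. Let $O\subseteq\Delta\mathbb A$ be an open set that meets $\Delta S$. There is a side-bet extension with the following properties.*

1. *It is a twin of the original game, and perceived payoffs are unchanged outside $O$.*
2. *If $O$ contains no equilibrium of the original game, the two games have the same equilibria.*
3. *For all full-support priors, with positive probability $\mathcal L=S$ and $\liminf_t\sigma_t(a)>0$ for every $a\in S$.*

By Lemma 1, the theorem applies to $S=\mathcal B$ whenever $|\mathcal B|\ge4$. Since the equilibrium set is closed, $O$ can be chosen as in part 2 unless every distribution on $S$ is an equilibrium.

*Proof.* *Step 1: location.* Among the distributions in $O$ with support $S$, choose $\sigma^*$ to minimize $|G(\sigma)|$, and put $G^*=G(\sigma^*)$. Take a small ball around $\sigma^*$ inside $O$ on which $\operatorname{supp}\sigma\supseteq S$ and $G(\sigma)\subseteq G^*$. By minimality, $G=G^*$ on the part of this ball in $\Delta S$. Let $O'$ be the concentric open ball with half the radius. Then $G(\sigma^{**})=G^*$ for some $\sigma^{**}\in\Delta S\setminus O'$.

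*Step 2: construction.* Take a spanning tree of $S$ and two of its leaves. Walk from the first leaf through all the remaining vertices, and then to the second leaf. This gives a route $w_0,\dots,w_m$ with adjacent consecutive terms. By Lemma 1, extend it backward to a walk $w_{j_0+1},\dots,w_m$ in $\Gamma(S)$, with $j_0<0$ and $w_{j_0+1}\in G^*$.

Apply Lemma 3 with $V=O'\cap\Delta S$. By Tietze's theorem, extend $\psi_0$ to a continuous $\psi:\Delta\mathbb A\to[j_0,m]$ that equals $j_0$ outside $O'$. Set
$$\beta^i_{j_0}=0,\qquad \beta^i_j(a,\theta)=\Lambda\,\mathbf 1\{a^i=w^i_j\}\quad(j>j_0),\qquad \Lambda>16\max|u^i|.$$

Suppose a belief puts mass at least $3/4$ on one label, or two consecutive labels, above $j_0$. Some action recommended by those labels has expected bonus at least $3\Lambda/8$. Any action they do not recommend has expected bonus at most $\Lambda/4$, so it is not optimal. Moreover, adjacency gives
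$$\times_i\{w^i_j,w^i_{j+1}\}=\{w_j,w_{j+1}\}.\tag{3}$$

*Step 3: the operator and the equilibria.* Let $G'$ and $\Gamma'$ belong to the extension. By (2), there are three cases.

- If $J(\sigma)=\{j_0\}$, perceived payoffs are unchanged. This covers every $\sigma\notin O'$.
- If $J(\sigma)=\{j_0,j_0+1\}$, an optimal action other than $w^i_{j_0+1}$ is also optimal without the bonus. Hence $G'(\sigma)$ lies in the product set $G^*$.
- Otherwise $G'(\sigma)\subseteq\{w_j:j\in J(\sigma)\}$, by (3).

If $A\not\supseteq S$, then $\Delta A$ misses $O'$, so $\Gamma'(A)=\Gamma(A)$. Suppose $A\supseteq S$. On $O'$ we have $G'\subseteq\Gamma(S)\subseteq\Gamma(A)$ and $G\subseteq G^*=G'(\sigma^{**})\subseteq\Gamma'(A)$. Again $\Gamma'(A)=\Gamma(A)$, which proves part 1.

Under the hypothesis of part 2, $\sigma^*$ is not an equilibrium, so $S\not\subseteq G^*$. On $O'$, the set $G'(\sigma)$ either lies in $G^*$ or has at most two elements. It therefore cannot contain $\operatorname{supp}\sigma$. Neither game has an equilibrium in $O'$, and they agree elsewhere.

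*Step 4: learning.* By Step 2, condition (∗) holds with $\iota$ the inclusion map. On the event in Lemma 4, eventually $a_{t+1}\in W(\psi_0(p_t))\subseteq S$. Also $\sigma_t$ approaches $D$, a compact set of distributions that are strictly positive on $S$. This proves part 3. □

### 4.2 Compact action sets

With a continuum of actions, every open set of distributions contains some with finite support, and Step 1 is unavailable. We instead change which beliefs go with which distribution, and use the prior to time the cycle.

A *schedule* consists of countably many disjoint open intervals, called *spells*, and a profile $b(t)$ that is constant on each spell. The spells must fill $(0,\infty)$ up to a null set. Both the family of spells and $b$ must be invariant under $t\mapsto et$. Write
$$\bar\sigma(t)=\frac1t\int_0^t\delta_{b(s)}\,ds .$$
This function is continuous, and $\bar\sigma(et)=\bar\sigma(t)$.

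**Lemma 5 (Realizing a schedule).** *Let $h:\Delta\mathbb A\to\Delta\mathbb A$ be continuous, and let a schedule satisfy $b(t)\in G(h(\bar\sigma(t)))$ on every spell. For each $\varepsilon>0$ there is a game with the same actions and true expected payoffs whose perceived payoffs are $\mathcal U^i\circ h$. It has full-support priors under which, with probability at least $1-\varepsilon$, every value of $b$ belongs to $\mathcal L$.*

*Proof.* See the Appendix. □

**Theorem 2.** *Consider any game with $|\mathcal B|\ne3$, and let $\varepsilon>0$. There are a twin and full-support priors under which $\mathcal L=\mathcal B$ with probability at least $1-\varepsilon$. If $G(\sigma)\ne\mathcal B$ for all $\sigma\in\Delta\mathcal B$, the twin can be chosen to have the same equilibria.*

*Proof.* If $|\mathcal B|=1$, use the game itself. Otherwise we proceed in three steps.

*Step 1: a closed orbit.* We construct a schedule whose values form a dense subset of $\mathcal B$. On $L=\{\bar\sigma(t):t>0\}$ we construct a continuous $h_0:L\to\Delta\mathcal B$ with $b(t)\in G(h_0(\bar\sigma(t)))$ on every spell.

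If $|\mathcal B|=2$, the two nonempty closed sets $\{\sigma\in\Delta\mathcal B:a\in G(\sigma)\}$, $a\in\mathcal B$, cover a segment. Let $h_0$ be constant at a common point, and take any schedule that uses both profiles.

Now let $|\mathcal B|\ge4$. By the Hahn–Mazurkiewicz theorem, every compact, connected, locally connected metric space is a continuous image of an interval. Apply this to $\Delta\mathcal B\times[0,1]$, traverse the curve forth and back, and project. We obtain a continuous $\tau:[0,1]\to\Delta\mathcal B$ with $\tau(0)=\tau(1)$ that takes every value infinitely often.

Since $\bigcup_rG(\tau(r))=\mathcal B$, we can choose distinct $r_k\in(0,1)$ and $b_k\in G(\tau(r_k))$ with $(r_k)$ dense in $[0,1]$ and $(b_k)$ dense in $\mathcal B$. Group the indices by the value of $b_k$, and take lengths from Lemma 2. Give the distinct values positive weights $p(a)$ that sum to one, and set
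$$x_k=\sum_{j:\,b_j=b_k,\ r_j<r_k}\ell_j,\qquad d_k=p(b_k)\big(e^{x_k+\ell_k}-e^{x_k}\big).$$
Within a class, the intervals $(x_k,x_k+\ell_k)$ fill $[0,1]$ up to a null set. So the $d_k$ in the class of $a$ sum to $p(a)(e-1)$.

Let spell $k$ start at $1+\sum_{r_j<r_k}d_j$, last for $d_k$, and prescribe $b_k$. These spells fill $[1,e]$ up to a null set. Extend them by scaling. The time spent at $a$ before date 1 is then $p(a)$, and for $t\in[1,e]$,
$$t\,\bar\sigma(t)(\{a\})=p(a)\exp\Big(\sum_{k:\,b_k=a}f_k(t)\ell_k\Big),$$
where $f_k$ is 0 before spell $k$, increases during it, and is 1 afterward.

Suppose $\bar\sigma(t)=\bar\sigma(t')$ with $1\le t<t'\le e$. Then $f(t')-f(t)$ has at most two fractional entries, and each of its class sums equals $\log(t'/t)>0$. Lemma 2 gives $t=1$ and $t'=e$. Thus $L$ is a simple closed curve.

Let $r:[1,e]\to[0,1]$ be nondecreasing and equal to $r_k$ on spell $k$. Its range is dense, so it is continuous, with $r(1)=0$ and $r(e)=1$. The formula $h_0(\bar\sigma(t))=\tau(r(t))$ defines the required map.

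*Step 2: extension.* Michael (1956) proves that a lower hemicontinuous correspondence from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Moreover, any continuous selection on a closed subset extends to one on the whole space.

Embed $\Delta\mathbb A$ affinely in a Hilbert space by a weighted sequence of moments. The correspondence $\sigma\mapsto\Delta(\operatorname{supp}\sigma)$ satisfies Michael's hypotheses. Every member of $L$ has support $\mathcal B$, so $h_0$ is a selection on $L$. Let $h_1$ extend it.

For an open $O\supseteq L$, take a continuous $\chi:\Delta\mathbb A\to[0,1]$ equal to 1 on $L$ and 0 outside $O$. Put
$$h(\sigma)=(1-\chi(\sigma))\,\sigma+\chi(\sigma)\,h_1(\sigma).$$
Then $h(\Delta A)\subseteq\Delta A$ for every $A$, and we claim equality. For finite $A$ and $v\in\Delta A$, the closed sets $\{\sigma\in\Delta A:h(\sigma)(a)\ge v(a)\}$, $a\in A$, satisfy the Knaster–Kuratowski–Mazurkiewicz covering condition. At a common point, $h(\sigma)=v$. Equality for closed $A$ follows by density and compactness, and for arbitrary $A$ by taking unions.

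Hence $G\circ h$ generates the operator $\Gamma$, and Lemma 5 supplies a twin. With probability at least $1-\varepsilon$, the closed set $\mathcal L$ contains a dense subset of $\mathcal B$. By (1), it then equals $\mathcal B$.

*Step 3: equilibria.* The set of pairs $(\sigma,s)\in\Delta\mathbb A\times[0,1]$ with
$$\operatorname{supp}\sigma\subseteq G\big((1-s)\sigma+sh_1(\sigma)\big)$$
is compact. Under the last hypothesis of the theorem it misses $L\times[0,1]$. Choose $O$ so that it misses $O\times[0,1]$. Then neither game has an equilibrium in $O$, and $h$ is the identity elsewhere. □

The twin introduces no new long-run beliefs about payoffs. Since $h(\Delta A)=\Delta A$, each set $A$ supports exactly the same perceived payoffs in the two games.

**Example (Returns to effort).** In EP's leading example, with effort confined to a compact interval, $G$ is single-valued. For an underconfident agent the equilibrium is unique, while $\mathcal B$ can be a nondegenerate interval whose endpoints form a two-cycle. Theorem 2 gives a twin with that same unique equilibrium in which, with high probability, every point of the interval is a limit action. ♦

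## 5 Relationship to refinements

A *valid bound* assigns to each game a set of profiles that contains $\mathcal L$ almost surely, for all full-support priors.

**Corollary 1.** *A valid bound that depends only on action sets, true expected payoffs, and $\Gamma$ contains $\mathcal B$ whenever $|\mathcal B|\ne3$. If it may also depend on the set of equilibria, it still contains $\mathcal B$ in every finite game with $|\mathcal B|\ge4$.*

*Proof.* The first claim follows from Theorem 2. The second follows from Theorem 1, unless every distribution on $\mathcal B$ is an equilibrium. In that case, apply Lemma 5 with $h$ the identity and any schedule whose set of values is $\mathcal B$. □

**Three profiles.** Let two players have actions $\{0,1\}$, and write $o=(0,0)$, $b=(1,0)$, $c=(0,1)$. For nonempty $A$, define
$$\Gamma_*(A)=\begin{cases}\{o,b,c\}&\text{if }\{b,c\}\subseteq A,\\ \{o\}&\text{otherwise.}\end{cases}$$
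The rationalizable set is $\{o,b,c\}$.

**Theorem 3.** *Some game has operator $\Gamma_*$. In every such game, and for all full-support priors, almost surely $a_t=o$ for all large $t$.*

*Proof.* *Existence.* Take a side-bet extension of a game with zero payoffs. Let labels $-1,0,1$ give each player a unit bonus for her action in $b,o,c$, respectively. Use the index
$$\psi(\sigma)=8\,\sigma(b)\,\sigma(c)\,\big(\sigma(c)-\sigma(b)\big)\in[-1,1].$$
It vanishes unless both $b$ and $c$ are in the support, and it takes the values $0$ and $\pm3/4$ on $\Delta\{b,c\}$. By (2) and (3), the operator is $\Gamma_*$.

*Convergence.* In any game with operator $\Gamma_*$, let $Z_b$ and $Z_c$ be the compact sets of $\sigma\in\Delta\{o,b,c\}$ at which $G(\sigma)$ contains $b$ and $c$, respectively. Both lie in $\{\sigma(b)>0,\ \sigma(c)>0\}$. They are disjoint, because a product set containing $b$ and $c$ contains $(1,1)$.

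Fix a path satisfying (1). The profile $(1,1)$ occurs finitely often; recode those occurrences as $o$. Suppose that $b$ or $c$ occurs infinitely often. At such dates, $\sigma_t(b)$ and $\sigma_t(c)$ are eventually bounded away from zero. Both frequencies only fall between such dates, so the bound holds at all large $t$. Hence the planar sequence
$$X_t=\Big(\log\frac{\sigma_t(b)}{\sigma_t(c)},\ -\log\big(\sigma_t(b)+\sigma_t(c)\big)\Big)$$
is eventually bounded. Join its consecutive points by segments.

An $o$-step has direction $90^\circ$. With $n_b$ and $n_c$ the current counts, a $b$-step is
$$\Big(\log\big(1+\tfrac1{n_b}\big),\ \log\big(1+\tfrac1t\big)-\log\big(1+\tfrac1{n_b+n_c}\big)\Big),$$
so its direction lies in $[-45^\circ,0^\circ]$. Symmetrically, a $c$-step has direction in $[180^\circ,225^\circ]$. Step lengths tend to zero but are at least $\log(1+1/t)$, so the path has infinite length. Late $b$-steps and late $c$-steps stay a fixed distance apart, since they approach the disjoint compact images of $Z_b$ and $Z_c$.

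By boundedness, there are arbitrarily late pieces of the path with length at least one and endpoints arbitrarily close together. Close up such a piece by subtracting the gap in proportion to arc length. If the gap is small, each direction changes by less than $10^\circ$, and no $b$-edge meets a $c$-edge.

Represent the new directions by numbers in $(-55^\circ,235^\circ)$. Edges that meet have representatives less than $180^\circ$ apart. In particular the path never doubles back, so a shortest nontrivial closed subpath exists and is a simple polygon. Its signed exterior angles are the differences of consecutive representatives, and so they sum to zero. But the exterior angles of a simple plane polygon sum to $\pm360^\circ$, a contradiction. □

## 6 Extensions

### 6.1 Mixed-strategy rationalizability

Consider a finite game with independent logit shocks, normalized to unit scale. A player with subjective expected payoff $g$ intends the mixed strategy $\operatorname{logit}(g)\propto e^{g}$. Identify mixed profiles with product distributions, and put
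$$\mathcal R(\sigma)=\times_i\{\operatorname{logit}(g):g\in\mathcal U^i(\sigma)\}.$$
EP's operator on sets $\Sigma$ of mixed profiles is $\Phi_M(\Sigma)=\bigcup_{\sigma\in\Sigma}\mathcal R(\sigma)$. Their Theorem 5 asserts that, almost surely, every limit of intended profiles lies in a set $\Sigma\subseteq\Phi_M(\Sigma)$.

This operator evaluates $\mathcal R$ only at product distributions. The empirical distribution, however, tracks an average of products.

**Theorem 4.** *Consider a finite game with independent logit shocks in which at least two players have at least two actions. Let $N$ be any nonempty open set of mixed profiles. There is a side-bet extension with the same operator $\Phi_M$ in which, for all full-support priors, with positive probability every limit of intended profiles lies in $N$.*

*Proof.* Let players 1 and 2 have at least two actions, and choose a completely mixed $x\in N$. For $i=1,2$, obtain $x^i_s$ from $x^i$ by multiplying the odds of one fixed action by $e^s$. As $s$ ranges over $[0,\bar s]$, the strategy $x^i_s$ traces the segment from $x^i_0$ to $x^i_{\bar s}$. Choose $\bar s>0$ so that $(x^1_s,x^2_{s'},(x^i)_{i>2})\in N$ for all $s,s'\in[0,\bar s]$.

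Let $S=\{0,\bar s\}^2$, with route $(0,0),(\bar s,0),(\bar s,\bar s),(0,\bar s)$. Let $\iota$ send the unit vector of $(s,s')$ to the corresponding product distribution. Tensor products of linearly independent families are linearly independent, so $\iota$ is injective.

The set $V$ of $p\in\Delta S$ for which $\iota p$ is not a product is open. It contains the equal mixture of $(0,0)$ and $(\bar s,\bar s)$. Apply Lemma 3 to $V$. Extend $\psi_0\circ\iota^{-1}$ from $\iota D$ to a continuous $\psi:\Delta\mathbb A\to[-1,3]$ that equals $-1$ at every product distribution.

Give label $-1$ zero bonus. By (2), $\Phi_M$ is unchanged. For $j\ge0$, let $x^i[j]$ be player $i$'s strategy at $w_j$, and set
$$\beta^i_j(a,\theta)=\log x^i[j](a^i)-u^i(a,\theta).$$

Suppose all posteriors are concentrated on labels $j,j+1\ge0$. The one player whose strategy differs between $w_j$ and $w_{j+1}$ intends $x^i_s$ for some $s\in[0,\bar s]$. Every other player intends $x^i[j]$. The intended profile therefore lies in $\iota(\Delta\{w_j,w_{j+1}\})$, and it is the profile for $w_j$ if only label $j$ has mass. Posterior mass $\gamma$ elsewhere changes payoffs, and hence logit strategies, by $O(\gamma)$.

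Thus (∗) holds. On the event in Lemma 4, intended profiles approach the union of these three segments, which is a compact subset of $N$. □

Perceived payoffs are bounded, so all profiles in the range of $\Phi_M$ give every action probability at least some $\underline p>0$. Let $N$ consist of the profiles that give some action probability below $\underline p$. Then, with positive probability, no limit of intended profiles survives even one round of elimination. EP's Theorem 5 is therefore false as stated. This does not conflict with Esponda and Pouzo (2016), who assume that intended strategies converge.

### 6.2 A corrected operator

Define $\overline\Phi(\Sigma)=\bigcup_{\sigma\in\overline{\operatorname{co}}\,\Sigma}\mathcal R(\sigma)$, where the closed convex hull is taken in $\Delta\mathbb A$.

**Proposition 1.** *In a finite game with independent logit shocks, the set $\Sigma$ of limits of intended profiles almost surely satisfies $\Sigma\subseteq\overline\Phi(\Sigma)$.*

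*Proof.* Let $\kappa_t$ be the intended profile at date $t$. The martingale strong law gives $\sigma_t-t^{-1}\sum_{s\le t}\kappa_s\to0$. Since $\operatorname{dist}(\kappa_t,\Sigma)\to0$, every limit point of $\sigma_t$ lies in $\overline{\operatorname{co}}\,\Sigma$.

Given $\kappa\in\Sigma$, take a subsequence along which $\kappa_{t+1}\to\kappa$, $\sigma_t\to\sigma$, and subjective expected payoffs converge. Their limits lie in $\mathcal U^i(\sigma)$, as recalled in Section 3.1. Continuity of the logit map gives $\kappa\in\mathcal R(\sigma)$. □

### 6.3 Other solution concepts

A nonempty set $A$ is *curb* if $\Gamma(A)\subseteq A$ (Basu and Weibull 1991). In a finite game with $|\mathcal B|\ge4$, Corollary 1 shows that no condition on true payoffs, $\Gamma$, and the equilibria guarantees convergence to a minimal curb set, unless $\mathcal B$ is itself one. In the example of Section 2, $\{1\}$ is the only minimal curb set and action 1 is the only equilibrium. Even so, a twin with that same equilibrium keeps playing all four actions with positive probability.

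A positive answer to EP's question must therefore use other information. One option is to use the location of the best-response regions inside the simplex, as Esponda, Pouzo and Yamamoto (2021) do. Another is to restrict the class of models. Our twins are misspecified and built for the purpose, and we make no claim of sharpness within correctly specified or one-parameter models.

## 7 Appendix

We use the following inequality of Chow (1960). If $(M_t)$ is a square-integrable martingale started at zero and $c_t>0$ is nondecreasing, then
$$\Pr\big(|M_t|\ge c_t\text{ for some }t\big)\le\sum_t\frac{\mathbb E|M_t-M_{t-1}|^2}{c_t^2}.\tag{4}$$

### 7.1 Proof of Lemma 3

**Coordinates.** Let $X=\mathbb R^S/\mathbb R\mathbf 1$, with norm $\|x\|=\max_ax(a)-\min_ax(a)$. The map $p\mapsto\log p$ is a homeomorphism from the strictly positive distributions onto $X$, and we identify the two spaces.

A step of $x_t=\log n_t$ is a nonnegative combination of the $\mathbf e_a$ whose counts increase. The sum of its coefficients, which we call its size, is at least $\log(1+1/t)$. It is $O(1/t)$ while $x_t$ lies in a fixed compact set.

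**The polygon.** Put $M=2m$, and let $c_0,\dots,c_{M-1}$ be the closed walk $w_0,\dots,w_m,w_{m-1},\dots,w_1$. Indices are taken modulo $M$. Let $j_k$ be the corresponding position on the route, so that $c_k=w_{j_k}$.

Group the indices by the value of $c_k$. Take lengths from Lemma 2, multiplied by a small common factor, and set $\hat x_{k+1}=\hat x_k+\ell_k\mathbf e_{c_k}$. The polygon closes because all class totals are equal.

It is also simple. An arc joining two coincident points covers fractions $f_k$ of the sides, at most two of them fractional, and it has equal class totals. By Lemma 2 it is trivial or the whole polygon. Choose the common factor and $\hat x_0$ so that the polygon lies in $V$.

**Switching surfaces.** Let $r_k=w_m$ for $k\in\{0,1\}$, and $r_k=w_0$ otherwise. By the definition of a route, $r_k\notin\{c_{k-1},c_k\}$. For $\eta\in[0,1]$ and $\xi\in X$, define
$$\lambda_k(\xi)=\xi(c_{k-1})-\xi(r_k)+\eta\big[\xi(c_k)-\xi(r_k)\big],\qquad P_k\xi=\xi-\lambda_k(\xi)\,\mathbf e_{c_{k-1}}.$$
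Then $\lambda_k(\mathbf e_{c_{k-1}})=1$ and $\lambda_k(\mathbf e_{c_k})=\eta$.

At $\eta=0$, the map $P_k$ copies coordinate $r_k$ into coordinate $c_{k-1}$. The maps $P_2,\dots,P_{M-1}$ together copy coordinate $w_0$ into every other coordinate, so $P_M\cdots P_1=0$ on $X$. By continuity, fix $\eta>0$ with
$$\|P_M\cdots P_1\|\le1/2.\tag{5}$$

**The index.** Let $D_k$ be the closed $\rho$-neighborhood of side $k$, and let $D=\bigcup_kD_k$. For $0<\delta\le\rho$, put
$$\chi_k(x)=\min\big\{1,\max\{0,\lambda_k(x-\hat x_k)/\delta\}\big\},$$
and define on $D_k$
$$\psi_0=j_k+(j_{k-1}-j_k)(1-\chi_k)+(j_{k+1}-j_k)\chi_{k+1}.$$

On side $k$, we have $\lambda_k(x-\hat x_k)>0$ except at $\hat x_k$, and $\lambda_{k+1}(x-\hat x_{k+1})<0$ except at $\hat x_{k+1}$. Since the polygon is simple, we can fix $\rho$ so small that, for every $\delta\le\rho$:

- $D\subseteq V$;
- only consecutive sets $D_k$ meet;
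- $\chi_k=1$ and $\chi_{k+2}=0$ on $D_k\cap D_{k+1}$.

The formulas then agree on overlaps. Shrinking $\rho$ if necessary, at each point of $D_k$ either $\chi_k=1$ or $\chi_{k+1}=0$. So $\psi_0$ is a continuous map from $D$ to $[0,m]$.

**One side.** Take $t_0$ so large that steps from $D$ have size at most $\delta$. Suppose the process is at $\hat x_k+\xi$ with $\lambda_k(\xi)\ge\delta$, where $\|\xi\|$ and $\delta$ are small relative to the quantities already fixed.

Initially $\chi_k=1$ and $\chi_{k+1}=0$, so the process moves along $\mathbf e_{c_k}$. This keeps $\chi_k=1$ and raises $\lambda_{k+1}(x-\hat x_{k+1})$ at unit rate. That quantity first becomes positive within distance $\delta$ of $\hat x_{k+1}+P_{k+1}\xi$.

From then on, the permitted directions are $\mathbf e_{c_k}$ and $\mathbf e_{c_{k+1}}$. Both raise $\lambda_{k+1}(x-\hat x_{k+1})$ at rate at least $\eta$. It therefore reaches $\delta$ after further movement of total size at most $\delta/\eta+\delta$.

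Throughout, the process is within $O(\|\xi\|+\delta)$ of side $k$. In the second phase it is that close to $\hat x_{k+1}$, where $\lambda_k(x-\hat x_k)$ is near $\eta\ell_k>\delta$. So it does remain in $D_k$ with $\chi_k=1$, as the description requires. Both phases end, since step sizes have infinite sum. The process arrives at $\hat x_{k+1}+\xi'$, where
$$\lambda_{k+1}(\xi')\ge\delta,\qquad\|\xi'-P_{k+1}\xi\|\le(2+1/\eta)\,\delta.$$

**A full lap.** Iterate this estimate and use (5). There is $C\ge1$ such that an error of norm at most $\epsilon$ at corner 0 stays below $C(\epsilon+\delta)$ during one lap, and ends below $\epsilon/2+C\delta$. Choose $\epsilon$ small enough for the one-side argument to apply, and take $\delta=\epsilon/(2C)$. The argument then repeats indefinitely. Finally, let $p^\circ$ be the point $\hat x_0+\delta\,\mathbf e_{c_{M-1}}$. □

### 7.2 Proof of Lemma 4

**Sampling errors.** Before play starts, draw for each profile $a$ an i.i.d. list of the vectors $(y^i,\omega^i)_i$. Use its $k$th entry when $a$ is played for the $k$th time. Draw the noise in $z^i_t$ independently in each period. This generates the correct law of play.

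Let $\bar z^i_t$ be the mean of player $i$'s first $t$ signals $z^i$. Up to terms free of the parameter, her average negative log-likelihood is
$$\int K^i(\theta,a)\,\sigma_t(da)+\tfrac12|v-\bar z^i_t|^2+\mathrm{err}^i_t(\theta,j).\tag{6}$$
Here $t\cdot\mathrm{err}^i_t$ is a sum of centered terms from initial segments of the lists.

These terms are continuous in a compact parameter and have an integrable envelope. So the uniform strong law (Jennrich 1969) applies to each list. Hence, for any $\epsilon>0$, there is an almost surely finite $Z$, depending only on the lists, such that
$$t\sup|\mathrm{err}^i_t|\le\epsilon t/2+Z$$
for all $i$ and $t$, whatever is played. In particular, $\sup|\mathrm{err}^i_t|\le\epsilon$ for $t\ge T:=2Z/\epsilon$.

**Posteriors.** Choose $r>0$ such that $|v-\sigma|\le r$ implies $|\psi(v)-\psi(\sigma)|<1/2$. Fix $\epsilon<r$ with
$$c:=\tfrac12(r-\epsilon)^2-\tfrac12\epsilon^2-3\epsilon>0.$$
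Suppose $t\ge T$ and $|\bar z^i_t-\sigma|\le\epsilon$ for some $\sigma\in\Delta\mathbb A$. Let $\theta^*$ minimize the first term of (6), with minimum $K^*$.

A parameter with $|j-\psi(\sigma)|\ge1$ has $|v-\sigma|>r$, so (6) is at least $K^*+\frac12(r-\epsilon)^2-\epsilon$. On a ball of fixed radius around $(\theta^*,\sigma,j)$ with $j\in J(\sigma)$, (6) is at most $K^*+\frac12\epsilon^2+2\epsilon$. Compactness and full support bound the prior mass of such balls away from zero. Therefore, for a constant $C_1$,
$$\text{the posterior mass on }\{j:|j-\psi(\sigma)|\ge1\}\text{ is at most }C_1e^{-ct}.\tag{7}$$

**Entering and following the cycle.** For large $t_0$, the event
$$E=\big\{T\le t_0,\ \ |\bar z^i_{t_0}-\iota p^\circ|\le\epsilon/3\text{ for all }i\big\}$$
has positive probability, because the date-$t_0$ noises are independent nondegenerate Gaussians.

Let $\kappa_t$ be the conditional distribution of $a_t$ given the past. The sums
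$$M^i_t=\sum_{t_0<s\le t}(z^i_s-\kappa_s)$$
are martingales with bounded conditional variances, also when the filtration includes the lists. By (4), for large $t_0$ and conditional on $E$, with probability at least $1/2$ we have $|M^i_t|\le\epsilon t/3$ for all $i$ and $t\ge t_0$. Work on this event.

Set $n_{t_0}=t_0p^\circ$. Suppose that $p_s=n_s/s\in D$ and $|\bar z^i_s-\iota p_s|\le\epsilon$ for all $i$ and $t_0\le s\le t$. By (7) and (∗), there is $q_{t+1}\in\Delta W(\psi_0(p_t))$ with $|\kappa_{t+1}-\iota q_{t+1}|\le CC_1e^{-ct}$. Put $n_{t+1}=n_t+q_{t+1}$. Lemma 3 gives $p_{t+1}\in D$, and
$$(t+1)(\bar z^i_{t+1}-\iota p_{t+1})=t_0(\bar z^i_{t_0}-\iota p^\circ)+M^i_{t+1}+\sum_{t_0<s\le t+1}(\kappa_s-\iota q_s).$$
For large $t_0$, each term on the right has norm at most $\epsilon(t+1)/3$. This completes the induction.

The claim about posteriors follows from (7). The martingale strong law gives $\sigma_t-\bar z^i_t\to0$ and $M^i_t/t\to0$. The last display then gives $\sigma_t-\iota p_t\to0$. □

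### 7.3 Proof of Lemma 5

We describe one player and mostly omit her superscript. Different players' noises are independent.

**Signals.** Choose continuous $\varphi_l:\mathbb A\to[-1,1]$, $l\ge1$, whose integrals separate distributions. Write $v\varphi_l=\int\varphi_l\,dv$. The formula
$$d(v,\sigma)^2=\sum_l2^{-l}(v\varphi_l-\sigma\varphi_l)^2$$
metrizes $\Delta\mathbb A$. Let $u_0(a)$ be the player's true expected payoff, which is continuous by dominated convergence.

Her new consequence is $(l,z,\omega)\in\mathbb N\times\mathbb R\times\mathbb R^2$, and her payoff is $\omega_1$. In truth, $l$ has probability $2^{-l}$, $z\sim\mathcal N(\varphi_l(a),1)$, and independently $\omega\sim\mathcal N((u_0(a),0),\mathrm{Id})$.

A parameter is a triple $(v,g,\alpha)\in\Delta\mathbb A\times C(\mathbb A^i)\times[0,1]$. It keeps the law of $l$, assigns mean $v\varphi_l$ to $z$, and shifts the mean of $\omega$ by
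$$\zeta(a)=\Big(g(a^i)-u_0(a),\ \sqrt{R^2+2\alpha-(g(a^i)-u_0(a))^2}\Big).$$
The functions $g$ used below are uniformly bounded, and we take $R>\sup|g-u_0|$. The subjective expected payoff is $g(a^i)$. Up to terms free of the parameter, the expected divergence at $\sigma$ is
$$\tfrac12d(v,\sigma)^2+\alpha.\tag{8}$$

**Parameters and prior.** Let $T_n=n^{10}$, and call $[T_n,T_{n+1})$ *window $n$*. Pick a date $t_n$ in window $n$ that lies in a spell, and put $b_n=b(t_n)$ and $v_n=\bar\sigma(t_n)$. Choose $\tilde g_n\in\mathcal U^i(h(v_n))$ maximized at $b^i_n$, and set
$$g_n(a^i)=\tilde g_n(a^i)-|a^i-b^i_n|/n.$$
Let $H$ be the compact graph of $\mathcal U^i\circ h$. Let $(v'_n,g'_n)$ be a sequence in $H$ each of whose tails is dense.

Fix a full-support probability $\nu$ on $\Delta\mathbb A$. Let $B_n$ and $B'_n$ be the open balls of radius $\rho_n$ around $v_n$ and $v'_n$. The positive radii $\rho_n\to0$ are chosen at the end of the proof. The prior is proportional to
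$$\sum_np_n\Big[\nu|_{B_n}\otimes\delta_{(g_n,1/n)}+e^{-n^6}\,\nu|_{B'_n}\otimes\delta_{(g'_n,1/n)}\Big],$$
where $p_1=1$ and $p_n=p_{n-1}\exp\big(-T_n/(n(n-1))\big)$. Call the two terms in brackets the *main* and *auxiliary* components with index $n$.

Let the parameter set be the support of this prior. It is compact, and its slice at $\alpha=0$ is $H\times\{0\}$. By (8), the best fits to $\sigma$ are $\{\sigma\}\times\mathcal U^i(h(\sigma))\times\{0\}$. Since $\mathcal U^i(h(\sigma))$ is compact and convex, it is the new set of perceived payoffs.

To make the parameter set Euclidean, write it as a continuous image of the Cantor set. Lift the prior through a Borel section, and restrict to the support of the lift, which still maps onto the whole parameter set. The Assumption holds because all Gaussian means are bounded and continuous.

The next three estimates hold for every adapted action process. Their constants do not depend on the radii.

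**Estimate 1: learning the frequencies.** Let $\nu_t$ be the posterior obtained from $\nu$ using only the first $t$ observations of $(l,z)$. Up to terms free of $v$, the log-likelihood is
$$-\tfrac t2d(v,\sigma_t)^2+\sum_l\Big[(v\varphi_l)X_t(l)-\tfrac12(v\varphi_l)^2Y_t(l)\Big],$$
where
$$X_t(l)=\sum_{s\le t}\big(\mathbf 1\{l_s=l\}z_s-2^{-l}\varphi_l(a_s)\big),\qquad Y_t(l)=\sum_{s\le t}\big(\mathbf 1\{l_s=l\}-2^{-l}\big).$$
These are martingales whose increments have variance at most $2^{1-l}$. Apply (4) with $c_t=C_0\,2^{-l/4}t^{3/4}$, and sum over $l$ and over players. For large $C_0$, with probability at least $1-\varepsilon/2$, the error term in the log-likelihood is $O(t^{3/4})$ uniformly in $v$, with a deterministic constant.

Balls of any fixed radius have $\nu$-mass bounded away from zero. Hence there is a deterministic sequence $\gamma_t\to0$ such that, on this event,
$$\nu_t\{v:d(v,\sigma_t)\le\gamma_t\}\ge1/2\quad\text{for all }t.\tag{9}$$

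**Estimate 2: the prior keeps time.** After $t$ periods, the posterior weight of main component $k$ is proportional to
$$\exp\big(s_k(t)+M_t(k)\big)\,\nu_t(B_k),\qquad s_k(t)=\log p_k-t/k.$$
Here $M_t(k)=\sum_{s\le t}\zeta(a_s)\cdot\big(\omega_s-(u_0(a_s),0)\big)$, using that component's shift $\zeta$. The formula for an auxiliary component is the same, with an extra factor $e^{-k^6}$.

Call $t$ a *core date* of window $n$ if $T_n+n^8\le t\le T_{n+1}-n^8$. By construction,
$$s_k(t)-s_{k-1}(t)=\frac{t-T_k}{k(k-1)}.$$
At a core date these increments are positive for $k\le n$ and negative for $k>n$. The increment at $n$ is at least $n^6$, and $T_k-t\ge(k-1)^8$ for $k>n$. Therefore
$$s_n(t)-s_k(t)\ge\max(n,k)^6/128\qquad(k\ne n).\tag{10}$$

The increments of $M_t(k)$ are conditionally centered Gaussians with variance at most $R^2+2$. Thus
$$\Pr\big(|M_t(k)|>\sqrt t\log(tk)\big)\le2\exp\Big(-\frac{\log^2(tk)}{2(R^2+2)}\Big),$$
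which is summable over $(t,k)$. With probability at least $1-\varepsilon/2$, then, $|M_t(k)|\le\sqrt t\log(tk)$ for all players, all components, and all $t$ beyond a deterministic date. In window $n$ this bound is $o(\max(n,k)^6)$ as $n\to\infty$, uniformly in $k$.

Combining this with (10), there is a deterministic $n_0$ with the following property on this event. At a core date of window $n\ge n_0$, if $\nu_t(B_n)\ge1/2$, then main component $n$ has posterior weight at least $1-n^{-2}$. Since $g_n(b^i_n)-g_n(a^i)\ge|a^i-b^i_n|/n$ and all payoffs $g$ are uniformly bounded, optimality then gives
$$|a^i_{t+1}-b^i_n|\le C/n.\tag{11}$$

**Estimate 3: tracking the schedule.** Let $n(t)$ be the window containing $t$. Dates outside the cores have density zero. So does $\{t:b_{n(t)}\ne b(t)\}$, because $T_{n+1}/T_n\to1$ and finitely many spells cover all but an arbitrarily small part of $[1,e]$.

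Each $\varphi_l$ is uniformly continuous, and $\bar\sigma$ is uniformly continuous in $\log t$. Hence there is a deterministic sequence $\eta_t\to0$ such that
$$d(\sigma_t,v_{n(t)})\le\eta_t\tag{12}$$
whenever (11) has held, for all players, at all earlier core dates of windows $n\ge n_0$.

**Conclusion.** Set
$$\rho_n=1/n+\max_{T_n\le t<T_{n+1}}(\gamma_t+\eta_t).$$
The events in Estimates 1 and 2 hold together with probability at least $1-\varepsilon$. On them, argue by induction over the core dates of windows $n\ge n_0$. If (11) held at all earlier such dates, then (9) and (12) give $\nu_t(B_n)\ge1/2$, so (11) holds now. Every value of the schedule equals $b_n$ for infinitely many $n$, and so it is a limit point of play. □
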